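# A short proof of the strong universal consistency of kernel regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk (2005) proved that the Nadaraya-Watson estimate, with its denominator bounded below by a positive constant, is strongly $L_2$-consistent for every distribution with square integrable response, provided that the kernel is smooth and the bandwidths satisfy $h_n\downarrow0$, $nh_n^d\to\infty$ and $h_n-h_{n+1}=O(h_n/n)$. We give a short elementary proof, in which one half of the sample controls the denominator for the other half. The kernel need only be nonnegative, bounded away from zero near the origin, and dominated by a bounded, integrable, radially nonincreasing function. The last bandwidth condition is relaxed to $h_n=O(h_{2n})$.

*Key words and phrases:* Nonparametric regression, Nadaraya-Watson estimate, strong universal consistency, sample splitting, multinomial distribution.

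## 1. Introduction

Consider independent identically distributed (i.i.d.) random vectors $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$ and $m(x):=E(Y\mid X=x)$ for the regression function. Estimates $m_n$ of $m$, computed from the first $n$ observations, are *strongly universally consistent* if the single assumption $EY^2<\infty$ implies

$$\int|m_n(x)-m(x)|^2\mu(dx)\to0\quad\text{almost surely (a.s.).}\tag{1.1}$$

Given a kernel $K:\mathbb R^d\to\mathbb R_+$, bandwidths $h_n>0$ and a constant $\delta>0$, put $K_n:=K(\cdot/h_n)$ and $D_n(x):=\sum_{i=1}^nK_n(x-X_i)$. We study

$$m_n(x):=\sum_{i=1}^nW_{n,i}(x)Y_i,\qquad W_{n,i}(x):=\frac{K_n(x-X_i)}{\max\{\delta,D_n(x)\}}.\tag{1.2}$$

This is the variant, due to Spiegelman and Sacks (1980), of the estimate of Nadaraya (1964) and Watson (1964), which corresponds to $\delta=0$.

Devroye and Krzyżak (1989) established strong consistency of kernel estimates for bounded $Y$. Györfi (1991) observed that the passage to unbounded $Y$ reduces to an inequality

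$$\limsup_{n\to\infty}\int\sum_{i=1}^nW_{n,i}(x)Z_i\,\mu(dx)\le c\,EZ\quad\text{a.s.}\tag{1.3}$$

for nonnegative integrable responses $Z,Z_1,Z_2,\dots$. Walk (2005) proved (1.3), and hence (1.1), for smooth kernels. His proof combines a series of moment bounds for the random denominators with the Efron-Stein inequality, martingale convergence and a Tauberian theorem. The naive and Epanechnikov kernels were left open there. The closest later work is Hansmann *et al.* (2019), who extended the known results on kernel and partitioning estimates through a general theorem on local averaging, using ideas from Etemadi's (1981) proof of the strong law of large numbers.

We prove (1.3) directly. As in Etemadi's argument, positivity lets us treat a whole block $N\le n\le2N$ at once. The main step is to bound the contribution of the odd-numbered observations by counting the even-numbered ones in cubes of size comparable to $h_N$. On a cube that receives at least half of its expected count, the denominator is large, and the ordinary strong law suffices. The other cubes contribute at most a linear combination of negatively correlated indicators, with coefficients independent of these indicators. Its variance is bounded by the diagonal terms alone. Thus none of the tools of Walk's proof listed above is needed, and smoothness of $K$ plays no role.

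The remaining steps adapt known arguments and are proved in full. The bounded case follows Devroye and Krzyżak (1989), with the tail of the kernel handled as in Greblicki *et al.* (1984); see also Györfi *et al.* (2002), Chapters 5 and 23. The final approximation is a version of Györfi's reduction. Apart from elementary measure theory and probability, we quote only the strong law of large numbers and McDiarmid's inequality.

Section 2 states the theorem, and Section 3 proves it.

## 2. Result

Let $\|\cdot\|$ be the Euclidean norm, and let $I$ denote an indicator function. We assume that $K$ is measurable and that

$$bI_{[\|x\|\le r]}\le K(x)\le H(\|x\|),\quad x\in\mathbb R^d,\qquad\int_0^\infty H(s)s^{d-1}ds<\infty,\tag{2.1}$$

for some $b,r>0$ and some nonincreasing $H:\mathbb R_+\to[0,1]$. For the bandwidths we assume

$$h_n\downarrow0,\qquad nh_n^d\to\infty,\qquad\beta:=\sup_n h_n/h_{2n}<\infty.\tag{2.2}$$

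**THEOREM 2.1.** *Suppose that (2.1) and (2.2) hold and that $\delta>0$. Then the estimates (1.2) satisfy (1.1) for every distribution of $(X,Y)$ with $EY^2<\infty$.*

This contains Theorem 2.1 of Walk (2005). A smooth kernel in his sense has, among other properties, the form $K=H(\|\cdot\|)$ with $H$ as above, continuous, and $H(0)>0$. So (2.1) holds with $b=H(0)/2$ and $r$ small. His bandwidths satisfy the first two conditions in (2.2), and $h_n-h_{n+1}\le Ch_n/n$ for some $C$. For $n>C$ this gives $h_{2n}/h_n\ge(1-C/n)^n\to e^{-C}$, so $\beta<\infty$.

Condition (2.1) also admits the naive kernel $I_{[\|x\|\le1]}$ and the Epanechnikov kernel $(1-\|x\|^2)^+$. For kernels with bounded support one may also take $\delta=0$ (Remark 3.1). No priority is claimed for these additional cases. They may overlap with the results of Hansmann *et al.* (2019), whose full text was not available to us for comparison.

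## 3. Proofs

The hypotheses of Theorem 2.1 on $K$, $(h_n)$ and $\delta$ are in force throughout. The weights $W_{n,i}(x)$ are nonnegative with sum at most $1$, so the Cauchy-Schwarz inequality gives

$$\Big(\sum_{i=1}^nW_{n,i}(x)z_i\Big)^2\le\sum_{i=1}^nW_{n,i}(x)z_i^2,\qquad z_1,\dots,z_n\in\mathbb R.\tag{3.1}$$

We begin with a standard covering argument. Let $\mathcal P_N$ be a partition of $\mathbb R^d$ into a grid of half-open cubes of diameter $rh_N/\beta$. For $A\in\mathcal P_N$ put

$$\kappa_A(z):=H\big(\operatorname{dist}(z,A)/h_N\big).$$

**LEMMA 3.1.** *For $N\le n\le2N$, $x\in A\in\mathcal P_N$ and $z\in\mathbb R^d$,*

$$bI_A(z)\le K_n(x-z)\le H(\|x-z\|/h_n)\le\kappa_A(z).\tag{3.2}$$

*Moreover, there is a constant $\rho<\infty$ such that for all $N$ and $z$,*

$$\sum_{A\in\mathcal P_N}\kappa_A(z)\le\rho.\tag{3.3}$$

PROOF. Relation (3.2) follows from (2.1) and $h_N/\beta\le h_n\le h_N$. For every $x\in A$ we have $\kappa_A(z)\le H\big((\|x-z\|/h_N-r)^+\big)$. Averaging over $x\in A$ with respect to Lebesgue measure and summing over $A$ gives (3.3) with

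$$\rho=(\beta\sqrt d/r)^d\int H\big((\|u\|-r)^+\big)\,du<\infty.\qquad\square$$

The next lemma concerns the cubes that receive too few points. The negative correlation it uses is a classical property of the multinomial distribution (compare Joag-Dev and Proschan (1983)).

**LEMMA 3.2.** *Draw $l$ independent points from $\mu$. For $A\in\mathcal P_N$ let $\nu_A$ be the number of them in $A$, and put $\eta_A:=\mu(A)I_{[\nu_A<l\mu(A)/2]}$. Then, for constants $a_A\ge0$ with finite sum,*

$$E\sum_Aa_A\eta_A\le\frac8l\sum_Aa_A,\qquad\operatorname{Var}\sum_Aa_A\eta_A\le\frac{64}{l^2}\sum_Aa_A^2.$$

PROOF. With $t=l\mu(A)$, Markov's inequality yields

$$P(\nu_A<t/2)\le2^{t/2}E2^{-\nu_A}=2^{t/2}(1-\mu(A)/2)^l\le(2/e)^{t/2}\le e^{-t/8}.$$

Hence $E\eta_A^q\le(t/l)^qe^{-t/8}\le(8/l)^q$ for $q=1,2$.

It remains to show $\operatorname{Cov}(\eta_A,\eta_B)\le0$ for distinct cubes $A,B$ of positive measure. Given $\nu_A$, the count $\nu_B$ is binomial with parameters $l-\nu_A$ and $\mu(B)/(1-\mu(A))$. So $E(\eta_B\mid\nu_A)=g(\nu_A)$ with $g$ nondecreasing, while $\eta_A=f(\nu_A)$ with $f$ nonincreasing. With an independent copy $\nu_A'$ of $\nu_A$,

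$$2\operatorname{Cov}(\eta_A,\eta_B)=E\big[(f(\nu_A)-f(\nu_A'))(g(\nu_A)-g(\nu_A'))\big]\le0.\qquad\square$$

We now come to the main step.

**LEMMA 3.3.** *Let $(X,Z),(X_1,Z_1),(X_2,Z_2),\dots$ be i.i.d. with $Z\ge0$ and $EZ<\infty$. Then (1.3) holds with $c=8\rho/b+32\rho/\delta$.*

PROOF. We show that

$$u_n(x):=\sum_{i\le n,\ i\text{ odd}}W_{n,i}(x)Z_i$$

satisfies $\limsup\int u_n\,d\mu\le\frac c2EZ$ a.s. The sum over even $i$ is handled by exchanging "odd" and "even".

Let $N$ run through $2,4,8,\dots$, and let $\sum'$ denote summation over the $N$ odd indices $i\le2N$. For $A\in\mathcal P_N$ define $\nu_A$ and $\eta_A$ as in Lemma 3.2, from the $l=N/2$ points $X_2,X_4,\dots,X_N$. From the odd-numbered observations define

$$a_A:=\min_{q=1,2}\Big(\frac1\delta{\sum}'\kappa_A(X_i)Z_i^q\Big)^{1/q}.$$

By (3.3),

$$\sum_{A\in\mathcal P_N}a_A^q\le\frac\rho\delta{\sum}'Z_i^q,\qquad q=1,2.\tag{3.4}$$

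Let $N\le n\le2N$ and $x\in A\in\mathcal P_N$, where $\mu(A)>0$. We bound $u_n(x)$ in two ways. First, (3.2) gives

$$W_{n,i}(x)\le\kappa_A(X_i)/\delta,\tag{3.5}$$

which together with (3.1) shows that $u_n(x)\le a_A$. Second, if $\nu_A\ge N\mu(A)/4$, then (3.2) gives $D_n(x)\ge b\nu_A\ge bN\mu(A)/4$, and so

$$u_n(x)\le\frac4{bN\mu(A)}{\sum}'\kappa_A(X_i)Z_i.$$

Integrate over each cube, using the second bound where it applies and the first elsewhere. Summing and using (3.3), we obtain

$$\max_{N\le n\le2N}\int u_n\,d\mu\le\frac{4\rho}{bN}{\sum}'Z_i+T_N,\qquad T_N:=\sum_{A\in\mathcal P_N}a_A\eta_A.\tag{3.6}$$

Let $E_*$ and $\operatorname{Var}_*$ denote expectation and variance over the even-numbered observations, with the odd-numbered ones held fixed. The $a_A$ are then constants, so Lemma 3.2 and (3.4) give

$$E_*T_N\le\frac{16\rho}{\delta N}{\sum}'Z_i,\qquad\operatorname{Var}_*T_N\le\frac{256\rho}{\delta N^2}{\sum}'Z_i^2.\tag{3.7}$$

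As in Kolmogorov's proof of the strong law,

$$E\sum_{i=1}^\infty\min\{1,Z_i^2/i^2\}\le E\int_0^\infty\min\{1,Z^2/t^2\}\,dt=2EZ<\infty,$$

and therefore $\sum_iZ_i^2/i^2<\infty$ a.s. Since $N$ runs through powers of two, $\sum_{N\ge i/2}N^{-2}\le6/i^2$. Thus (3.7) implies

$$E_*\sum_N(T_N-E_*T_N)^2=\sum_N\operatorname{Var}_*T_N<\infty\quad\text{a.s.}$$

By Fubini's theorem, $T_N-E_*T_N\to0$ a.s. Finally, $N^{-1}\sum'Z_i\to EZ$ a.s. by the strong law, so (3.6) and (3.7) yield

$$\limsup_{n\to\infty}\int u_n\,d\mu\le\Big(\frac{4\rho}b+\frac{16\rho}\delta\Big)EZ\quad\text{a.s.}\qquad\square$$

It now suffices to prove consistency for a dense class of responses. We use the following inequality of McDiarmid (1989). If a measurable function $\Delta$ of $n$ independent random vectors changes by at most $\gamma$ whenever one argument is changed, then

$$P(\Delta-E\Delta\ge\varepsilon)\le\exp\big(-2\varepsilon^2/(n\gamma^2)\big),\qquad\varepsilon>0.$$

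**LEMMA 3.4.** *If $|Y|\le L$ and $|m|\le L$ for a constant $L$, and $m$ is uniformly continuous, then (1.1) holds.*

PROOF. Fix a ball $Q$ and put $p_n(x):=EK_n(x-X)$. By (3.2) with $N=n$, we have $p_n\ge b\mu(A)$ on each $A\in\mathcal P_n$. In particular $p_n>0$ $\mu$-almost everywhere. Only $O(h_n^{-d})$ cubes meet $Q$. Summing over the cubes of positive measure and using Lemma 3.1, we get

$$\sup_z\int\frac{K_n(x-z)}{p_n(x)}\mu(dx)\le\frac\rho b,\qquad J_n:=\int_Q\frac{d\mu}{p_n}=O(h_n^{-d})=o(n).\tag{3.8}$$

Set

$$\tilde m_n(x):=\frac1{np_n(x)}\sum_{i=1}^nY_iK_n(x-X_i),\qquad\Delta_n:=\int_Q|\tilde m_n-m|\,d\mu.$$

Given $\varepsilon>0$, choose $\theta>0$ such that $|m(z)-m(x)|\le\varepsilon$ for $\|z-x\|\le\theta$. Then

$$|E\tilde m_n(x)-m(x)|\le\frac{E\{|m(X)-m(x)|K_n(x-X)\}}{p_n(x)}\le\varepsilon+\frac{2LH(\theta/h_n)}{p_n(x)}.$$

Also $\operatorname{Var}\tilde m_n(x)\le L^2/(np_n(x))$, because $K^2\le K$. By the Cauchy-Schwarz inequality,

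$$E\Delta_n\le\varepsilon+2LH(\theta/h_n)J_n+L\sqrt{J_n/n}.$$

Here $H(\theta/h_n)=o(h_n^d)$, since $(s/2)^dH(s)\le\int_{s/2}^sH(t)t^{d-1}dt\to0$ as $s\to\infty$. As $\varepsilon$ was arbitrary, (3.8) gives $E\Delta_n\to0$.

Again by (3.8), changing one observation changes $\Delta_n$ by at most $2L\rho/(bn)$. McDiarmid's inequality and the Borel-Cantelli lemma now give $\Delta_n\to0$ a.s. For the response $Y\equiv1$ this statement reads $\int_Q|D_n/(np_n)-1|\,d\mu\to0$ a.s. Since $\tilde m_n=m_n\max\{\delta,D_n\}/(np_n)$ and $|m_n|\le L$, it follows that

$$\int_Q|m_n-m|\,d\mu\le\Delta_n+L\int_Q\Big|\frac{D_n}{np_n}-1\Big|\,d\mu+\frac{L\delta J_n}n\to0\quad\text{a.s.}$$

Hence $\limsup\int|m_n-m|^2d\mu\le4L^2\mu(\mathbb R^d\setminus Q)$ a.s. Let $Q$ increase to $\mathbb R^d$ along a sequence. $\square$

PROOF OF THEOREM 2.1. Write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$, and let $\varepsilon>0$. Choose $L$ so that $\bar Y:=YI_{[|Y|\le L]}$ satisfies $E(Y-\bar Y)^2\le\varepsilon^2/4$. Let $\bar m$ be a bounded version of the regression function of $\bar Y$, and choose a continuous $f$ with compact support such that $\|f-\bar m\|_\mu\le\varepsilon/2$. The response

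$$Y':=\bar Y-\bar m(X)+f(X)$$

is bounded, has regression function $f$, and satisfies $E(Y-Y')^2\le\varepsilon^2$. By the conditional Jensen inequality, $\|f-m\|_\mu\le\varepsilon$.

Define $Y_i'$ from $(X_i,Y_i)$ in the same way, and put $m_n':=\sum_{i=1}^nW_{n,i}Y_i'$. Lemma 3.4 gives $\|m_n'-f\|_\mu\to0$ a.s. Inequality (3.1) and Lemma 3.3, with $Z=(Y-Y')^2$, give $\limsup\|m_n-m_n'\|_\mu^2\le c\varepsilon^2$ a.s. Therefore

$$\limsup_{n\to\infty}\|m_n-m\|_\mu\le(\sqrt c+1)\varepsilon\quad\text{a.s.}$$

Letting $\varepsilon\to0$ along a sequence proves (1.1). $\square$

**REMARK 3.1.** If, in addition, $K(x)=0$ for $\|x\|>R$, then Theorem 2.1 also holds for $\delta=0$, with $0/0:=0$. Indeed, positivity of $\delta$ entered only through (3.5). In the present case we may take $H=I_{[0,R]}$ in (2.1). Each weight $W_{n,i}(x)$ is at most $1$ and vanishes for $\|x-X_i\|>Rh_n$, so $W_{n,i}(x)\le H(\|x-X_i\|/h_n)\le\kappa_A(X_i)$. Hence the proof of Lemma 3.3 goes through with the factor $1/\delta$ replaced by $1$, and the rest is unchanged.

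## References

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate, *Journal of Statistical Planning and Inference*, **23**, 71–82.

Etemadi, N. (1981). An elementary proof of the strong law of large numbers, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **55**, 119–122.

Greblicki, W., Krzyżak, A. and Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate, *Annals of Statistics*, **12**, 1570–1575.

Györfi, L. (1991). Universal consistencies of a regression estimate for unbounded regression functions, *Nonparametric Functional Estimation and Related Topics* (ed. G. Roussas), 329–338, Kluwer, Dordrecht.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York.

Hansmann, M., Kohler, M. and Walk, H. (2019). On the strong universal consistency of local averaging regression estimates, *Annals of the Institute of Statistical Mathematics*, **71**, 1233–1263 (preprint, Technische Universität Darmstadt, 2017).

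Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications, *Annals of Statistics*, **11**, 286–295.

McDiarmid, C. (1989). On the method of bounded differences, *Surveys in Combinatorics 1989* (ed. J. Siemons), 148–188, Cambridge University Press, Cambridge.

Nadaraya, E. A. (1964). On estimating regression, *Theory of Probability and Its Applications*, **9**, 141–142.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression, *Annals of Statistics*, **8**, 240–246.

Walk, H. (2005). Strong universal consistency of smooth kernel regression estimates, *Annals of the Institute of Statistical Mathematics*, **57**, 665–685.

Watson, G. S. (1964). Smooth regression analysis, *Sankhyā Series A*, **26**, 359–372.
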